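\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\B{\mathbb B}
\def\O{\Omega}
\def\D{\mathcal D}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\h{\hfill\square}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vb}{vb}
\DeclareMathOperator{\tr}{tr}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf SMOOTHING TECHNIQUES, VECTOR BALANCING, AND OPTIMAL LIPSCHITZ STABILITY FOR GENERALIZED SYLVESTER PROBLEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract:} The center of the smallest ball that intersects given convex sets, or encloses given points, is in general not a Lipschitz function of the data. We determine how stable an approximate center can be. For every norm and every symmetric constraint body in $\R^n$, the best Lipschitz constant of a $\delta$-optimal center is, for small $\delta$, an explicit Gaussian width divided by $\delta$, up to a factor $O(\ln^{3/2}n)$. Consequently it is governed, up to logarithms, by a vector balancing constant. The same holds for approximate minimizers of arbitrary convex functions. For $m$ points in Euclidean space and an approximation factor $1+\ve\le2$, the best Lipschitz constant has the exact order $1+(1-\ve)\sqrt{\min\{n,\ln m\}/\ve}$. Log-exponential smoothing attains this order when $\ln m\le n$ and $\ve\le1/2$.

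\medskip
\noindent{\bf Key words.} generalized Sylvester problem; log-exponential smoothing; Lipschitz selection; mobile facility location; vector balancing.}

\section{Introduction}

In 1857 Sylvester \cite{syl} asked for the least circle containing a given finite set of points in the plane. In the \emph{generalized Sylvester problem}, the points become convex target sets in $\R^n$, the center is restricted to a constraint set $\O$, and distances are measured by the support function $\sigma_F$ of a convex body $F$; see \cite{AGNR,NAS,ZT}. An, Giles, Nam and Rector \cite{AGNR} gave a criterion for uniqueness of the solution. Following \cite{ZTS}, they also approximated the problem by log-exponential smoothing and built a numerical algorithm on this approximation.

After existence and uniqueness, the remaining question of well-posedness is how the solution depends on the data. Even for points in the plane moving at unit speed, the exact center can move arbitrarily fast \cite{BBKS}. A facility that serves moving or imprecisely known clients must therefore give up some accuracy. The goal of this paper is to find the least Lipschitz constant of a rule that assigns an approximate center to each instance.

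For points in the plane, Bereg, Bhattacharya, Kirkpatrick and Segal \cite{BBKS} showed that a speed of order $\ve^{-1/2}$ is necessary and sufficient for the approximation factor $1+\ve$, if the position of the facility may depend on the past. Durocher and Kirkpatrick \cite{DK} studied rules that depend only on the present positions, in particular the Steiner point. For a single convex target, the Steiner point is an optimal selection in Euclidean space, with a Lipschitz constant of order $\sqrt n$; see \cite{PY,Vit}. Attouch and Wets \cite{AW} proved that the \emph{set} of approximate minimizers of a convex function has Lipschitz behavior. Lipschitz algorithms for linear objectives on the simplex and for graph problems are studied in \cite{EMMZ,KY}. To our knowledge, the optimal constants have not been determined for general norms, or for the classical problem in high dimensions.

We prove two main results. The first (Theorem \ref{main}) covers all symmetric convex bodies $F$ and $\O$. It says that minimizing a randomly tilted objective and averaging the results, with a suitably chosen truncated Gaussian tilt, is optimal among \emph{all} rules up to a factor $O(\ln^{3/2}n)$. It follows that for a small additive error $\delta$, the best Lipschitz constant equals
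$$\frac{\vb(F,\O^\circ)}{\delta}$$
up to powers of $\ln n$. Here $\vb(F,\O^\circ)$ is the vector balancing constant of discrepancy theory: the least $\beta$ such that any vectors of $F$ have a signed sum in $\beta\O^\circ$. When $\O$ is the unit ball of the norm, we find the exact order for all $\ell_q$ norms. Up to absolute constants, the Euclidean norm is then the most stable of all norms and $\ell_\infty$ is the least stable.

The second result (Theorem \ref{points}) settles the classical problem in all three parameters. For $m$ points in $\R^n$ and the factor $1+\ve\le2$, the best Lipschitz constant is, up to absolute constants,
$$1+(1-\ve)\sqrt{\frac{\min\{n,\ln m\}}{\ve}}.$$
When $\ln m\le n$ and $\ve\le1/2$, the minimizer of the smoothing function used in \cite{AGNR,ZTS} attains this order. That function was introduced for computation, and it turns out to give an optimally stable center.

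The paper is arranged as follows. Section 2 formulates the problems and states the results we quote. Section 3 constructs stable rules by smoothing. Section 4 proves the lower bounds for the generalized problem, and Section 5 treats point targets.

\section{Problem Formulation and Tools of Convex Geometry}

We write $\|\cdot\|$ for the Euclidean norm, $\B$ for its unit ball, and $g$ for a standard Gaussian vector. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. A \emph{body} is a compact convex set $Q=-Q$ with nonempty interior. It has a support function $\sigma_Q$, a gauge $\|\cdot\|_Q$, a polar $Q^\circ$, and a Gaussian width $w(Q):=\E\,\sigma_Q(g)$.

Our \emph{standing assumption} is that $F$ and $\O$ are bodies in $\R^n$. Thus $\sigma_F$ is an arbitrary norm, and its unit ball is $F^\circ$. Given nonempty compact convex targets $\O_1,\ldots,\O_m$, the generalized Sylvester problem is
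\begin{equation}\label{prob}
\mbox{minimize }\ \D_F(x):=\max_{i}\min_{y\in\O_i}\sigma_F(x-y)\ \mbox{ subject to }x\in\O.
\end{equation}
The distance between two instances is the largest Hausdorff distance between corresponding targets. All distances in $\R^n$ that enter a Lipschitz constant are measured by $\sigma_F$.

For point targets $a=(a_1,\ldots,a_m)$ and no constraint, we write
$$\D_F(x;a):=\max_i\sigma_F(x-a_i),\qquad r(a):=\min_{x\in\R^n}\D_F(x;a).$$
The distance between instances $a$ and $b$ is $\max_i\sigma_F(a_i-b_i)$. The function $r$ is convex and $1$-Lipschitz.

\begin{Definition}{\rm
{\bf (i)} $V_m(\delta)$ is the infimum of the Lipschitz constants of maps that assign to each instance of \eqref{prob} a point $x\in\O$ with $\D_F(x)\le\min_\O\D_F+\delta$.\\[1ex]
{\bf (ii)} A \emph{minimization rule} assigns to each continuous convex $f\colon\O\to\R$ a point $x(f)\in\O$ with $f(x(f))\le\min_\O f+1$. The infimum of the Lipschitz constants of such rules, with respect to the uniform norm on functions, is $S(F,\O)$. By scaling, the corresponding infimum for the error $\delta$ is $S(F,\O)/\delta$.\\[1ex]
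{\bf (iii)} An \emph{$\ve$-center rule} assigns to each $a\in(\R^n)^m$ a point $x(a)$ with $\D_F(x(a);a)\le(1+\ve)r(a)$. The infimum of the Lipschitz constants of such rules is $W_F(m,\ve)$.}
\end{Definition}

We compare these numbers with two geometric quantities:
\begin{align*}
\gamma(F,\O)&:=\min\big\{w(T\O)\;\big|\;T\in\R^{n\times n},\ \sigma_F(x)\le\|Tx\|\mbox{ for all }x\big\},\\
\nu(F,\O)&:=\max_U\big(k!\,\vol_k(U\O)\big)^{1/k}.
\end{align*}
In the second formula, $U$ ranges over the maps $Ux=(\la u_1,x\ra,\ldots,\la u_k,x\ra)$ with $1\le k\le n$ and $u_j\in F$. The first minimum is attained because $w(T\O)\to\infty$ as $\|T\|\to\infty$.

None of these quantities changes when $(F,\O)$ is replaced by $(T^{-\top}F,T\O)$ with $T$ invertible. Hence we can always put the pair in \emph{optimal position}, which means that $F\subset\B$ and $w(\O)=\gamma(F,\O)$. For a section $\O\cap Y$ by a linear subspace $Y$, the quantities $S,\gamma,\nu$ are computed in $Y$ with $F$ replaced by its orthogonal projection onto $Y$. This leaves $\sigma_F$ unchanged on $Y$.

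Besides the theorems of John and Brunn (see \cite{Ball}), we quote the following results. Parts (ii) and (iii) are used only in Corollary \ref{balance}.

\begin{Theorem}\label{tools}
{\rm\bf (i)} {\rm(Pisier \cite[Chapter 2]{Pis})} If $\varphi\colon\R^n\to\O$ is measurable and $A:=\E[\varphi(g)g^\top]$, then $\E\|Ag\|_\O\le C\ln(2n)$.\\[1ex]
{\rm\bf (ii)} {\rm(Bourgain and Milman \cite{BM})} Every body $Q\subset\R^k$ satisfies $\vol_k(Q)\vol_k(Q^\circ)\ge c^k/k!$.\\[1ex]
{\rm\bf (iii)} {\rm(Dadush, Nikolov, Talwar and Tomczak-Jaegermann \cite{DNTT})} With $U$ ranging over the maps above that have rank $k$,
\begin{align*}
\vb(F,\O^\circ)&\le C\ln(2n)\max_U\vol_k\big((U\O)^\circ\big)^{-1/k},\\
\gamma(F,\O)&\le C\ln^{5/2}(2n)\vb(F,\O^\circ).
\end{align*}
\end{Theorem}

\section{Smoothing Techniques and Stable Rules}

In this section, we construct rules by two kinds of smoothing. The first averages the minimizers of tilted objectives. This device is known: it underlies generalized Steiner points \cite{PY} and perturbation methods in learning \cite{Ber,KV}. The second is log-exponential smoothing.

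By a \emph{density on} a body $K$ we mean a Lipschitz probability density on $\R^n$ that vanishes outside $K$. Define
$$\tau(F,K):=\inf\Big\{\max_{u\in F}\int|\la u,\nabla\mu\ra|\;\Big|\;\mu\mbox{ is a density on }K\Big\}.$$
Note that $\tau(F,tK)=\tau(F,K)/t$ for $t>0$. Closely related isoperimetric quantities appear in \cite{Naor}.

\begin{Lemma}\label{dens} Let $K$ be a body in $\R^n$.\\[1ex]
{\rm\bf (i)} There is a density $\mu$ on $K$ such that, for all $N$ and all $u_1,\ldots,u_N\in\B$,
$$\int\max_j|\la u_j,\nabla\mu\ra|\le10\sqrt{\ln(2N)}\;\E\|g\|_K.$$
{\rm\bf (ii)} If $[-s,s]^n\subset K$, then $\tau(F,K)\le(\pi/s)\max_{u\in F}\|u\|$.\\[1ex]
{\rm\bf (iii)} $\tau(F,F)\le n+1$. If $\sigma_F=\|\cdot\|_q$ with $1\le q\le\infty$, then $\tau(F,F)\le\pi n^{\max\{1/2,\,1-1/q\}}$.
\end{Lemma}
{\it Proof} {\bf (i)} Put $b:=\E\|g\|_K$, and let $\phi$ be the density of $g/(2b)$. Take $\mu$ proportional to $\phi(\xi)(1-\|\xi\|_K)_+$. This product has integral at least $1/2$. For a unit vector $u$, Jensen's inequality gives $b\ge\|u\|_K\,\E|\la u,g\ra|$, so $\|u\|_K\le\sqrt{\pi/2}\,b$ on $\B$. By the product rule,
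$$\int\max_j|\la u_j,\nabla\mu\ra|\le2\Big(2b\,\E\max_j|\la u_j,g\ra|+\sqrt{\pi/2}\,b\Big).$$
The bound $\E\max_j|\la u_j,g\ra|\le\sqrt{2\ln(2N)}$ gives the claim.\\[1ex]
{\bf (ii)} Take $\mu(\xi):=\prod_js^{-1}\cos^2(\pi\xi_j/(2s))$ on $[-s,s]^n$. Under $\mu$, the variables $\partial_j\ln\mu$ are independent, with mean zero and variance $\pi^2/s^2$. The Cauchy--Schwarz inequality gives $\int|\la u,\nabla\mu\ra|\le\pi\|u\|/s$.\\[1ex]
{\bf (iii)} The function $(1-\|\xi\|_F)_+$ has integral $\vol_n(F)/(n+1)$, and its derivative along any $u\in F$ has modulus at most $1$. This proves the first bound. For the second, use {\bf (ii)} with $s=n^{1/q-1}$ and $\max_{u\in F}\|u\|=n^{\max\{0,\,1/q-1/2\}}$. $\h$

\medskip
Let $\mu$ be a density on $K$. For a convex function $\varphi$ that is finite near $K$, put $x_\mu(\varphi):=\int\mu\nabla\varphi$. Integration by parts gives $\la u,x_\mu(\varphi)\ra=-\int\varphi\la u,\nabla\mu\ra$, and therefore
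\begin{equation}\label{avg}
\sigma_F\big(x_\mu(\varphi)-x_\mu(\psi)\big)\le\max_K|\varphi-\psi|\cdot\max_{u\in F}\int|\la u,\nabla\mu\ra|.
\end{equation}
We apply this to the Fenchel conjugate $\varphi=f^*$. Recall that $\nabla f^*(\xi)$, where it exists, minimizes $f-\la\xi,\cdot\ra$, and that conjugation does not increase uniform distances.

\begin{Proposition}\label{upper} For all $m\ge1$ and $\delta>0$,
$$\delta V_m(\delta)\le S(F,\O)\le2\tau(F,\O^\circ)\le18\,\gamma(F,\O).$$
\end{Proposition}
{\it Proof} Moving the targets by $\eta$ changes $\D_F$ by at most $\eta$ at every point. Applying a minimization rule to $\D_F/\delta$ gives the first inequality.

Next, extend $f$ by $+\infty$ outside $\O$, let $\bar x$ minimize $f$, and let $\mu$ be a density on $\frac12\O^\circ$. For almost every $\xi\in\frac12\O^\circ$, the point $x=\nabla f^*(\xi)$ lies in $\O$ and satisfies $f(x)-f(\bar x)\le\la\xi,x-\bar x\ra\le1$. By convexity, $f\mapsto x_\mu(f^*)$ is a minimization rule, and \eqref{avg} gives the second inequality. The third follows in optimal position from Lemma \ref{dens}(i) with $K=\O^\circ$ and $N=1$. $\h$

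\medskip
We turn to point targets, with $0<\ve\le1$. The next lemma shows that it is enough to treat instances of radius one.

\begin{Lemma}\label{hom} Let $x_1$ be an $\ve$-center rule defined on $\{a\mid r(a)=1\}$ that is $\Lambda$-Lipschitz and commutes with translations. Put $x(a):=r(a)\,x_1(a/r(a))$ if $r(a)>0$, and $x(a):=a_1$ otherwise. Then $x$ is a $3\Lambda$-Lipschitz $\ve$-center rule.
\end{Lemma}
{\it Proof} The accuracy is preserved by scaling, and $\Lambda\ge1$ because $x_1$ commutes with translations. Let $a$ and $b$ be at distance $\eta$, with radii $r$ and $r'$. If $r=0$, then $\sigma_F(x(b)-a_1)\le2r'+\eta\le3\eta$, and the case $r'=0$ is symmetric. If $r,r'>0$, translate both instances so that $x(a)=0$. Then $\sigma_F(a_i)\le2r$, and
$$\sigma_F\Big(\frac{b_i}{r'}-\frac{a_i}{r}\Big)\le\frac{\eta}{r'}+2r\,\frac{|r-r'|}{rr'}\le\frac{3\eta}{r'}.$$
Hence $\sigma_F(x(b))\le3\Lambda\eta$. $\h$

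\medskip
For $F=\B$ and $p>0$, the log-exponential smoothing function of \cite{AGNR,ZTS} is
$$\D(x,p;a):=p\ln\sum_{i=1}^m\exp\Big(\frac{G_i}{p}\Big),\qquad G_i:=\sqrt{\|x-a_i\|^2+p^2}.$$
It is smooth, and it is convex and coercive in $x$. Directly from the definition,
\begin{equation}\label{sandwich}
\D_\B(x;a)\le\max_iG_i\le\D(x,p;a)\le\D_\B(x;a)+p(1+\ln m).
\end{equation}

\begin{Theorem}\label{lse} Let $x(a)$ minimize $\D(\cdot,p;a)$ with $p:=\ve r(a)/(1+\ln m)$, and let $x(a):=a_1$ if $r(a)=0$. Then $x$ is a Euclidean $\ve$-center rule with Lipschitz constant at most $6\sqrt{(1+\ln m)/\ve}$, in every dimension.
\end{Theorem}
{\it Proof} First keep $p$ fixed. Put $v_i:=(x-a_i)/G_i$ and $\lambda_i:=e^{G_i/p}/\sum_je^{G_j/p}$. The optimality condition is $\sum_i\lambda_iv_i=0$. At a point where it holds, the Hessian is
$$\sum_i\lambda_i\Big[\frac{1}{G_i}I+\Big(\frac1p-\frac1{G_i}\Big)v_iv_i^\top\Big]=\kappa I+BB^\top.$$
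Here $\kappa:=\sum_i\lambda_i/G_i$, and $B$ has the columns $b_i:=\sqrt{\lambda_i(1/p-1/G_i)}\,v_i$, which are real because $G_i\ge p$. Thus the minimizer is unique and depends smoothly on $a$.

Let the points move with velocities $\|\dot a_i\|\le1$. Differentiating the optimality condition gives
$$(\kappa I+BB^\top)\dot x=\sum_i\frac{\lambda_i}{G_i}\dot a_i+B\zeta,\qquad\zeta_i:=\la b_i,\dot a_i\ra.$$
The sum on the right has norm at most $\kappa$, and $\|\zeta\|^2\le1/p$. Since $s/(\kappa+s^2)\le1/(2\sqrt\kappa)$ for every singular value $s$ of $B$, the matrix $(\kappa I+BB^\top)^{-1}B$ has norm at most $1/(2\sqrt\kappa)$. By \eqref{sandwich} and the minimality of $x$,
\begin{equation}\label{acc}
1/\kappa\le\max_iG_i\le r(a)+p(1+\ln m).
\end{equation}
Consequently,
$$\|\dot x\|\le1+\frac1{2\sqrt{\kappa p}}\le1+\frac12\sqrt{\frac{r(a)}{p}+1+\ln m}.$$

Now take $p=\ve/(1+\ln m)$. On the convex set $\{a\mid r(a)\le1\}$ the last bound is at most $2\sqrt{(1+\ln m)/\ve}$. When $r(a)=1$, estimate \eqref{acc} gives $\D_\B(x;a)\le1+\ve$. Since $\D(tx,tp;ta)=t\D(x,p;a)$, the rule in the statement is the extension described in Lemma \ref{hom}. $\h$

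\begin{Proposition}\label{dimupper} For every norm, $W_F(m,\ve)\le9(n+1)/\ve$. If $\sigma_F=\|\cdot\|_q$ with $2\le q<\infty$, then $W_F(m,\ve)\le15\pi(n/\ve)^{1-1/q}$.
\end{Proposition}
{\it Proof} Let $r(a)=1$, put $f:=\D_F(\cdot;a)$, and let $\bar x$ minimize $f$. We claim that
\begin{equation}\label{level}
f(y)\le1+\ve\quad\Longrightarrow\quad\sigma_F(y-\bar x)\le\rho,
\end{equation}
with $\rho=3$ for every norm and $\rho=5\ve^{1/q}$ for $\ell_q$. The first case is the triangle inequality. In the second, apply Clarkson's inequality to $y-a_i$ and $\bar x-a_i$ and maximize over $i$. Since $f((y+\bar x)/2)\ge1$, we get
$$\Big\|\frac{y-\bar x}{2}\Big\|_q^q\le\frac{(1+\ve)^q-1}{2}\le q2^{q-2}\ve\le\Big(\frac52\Big)^q\ve.$$

The conjugate $f^*$ is finite on $F$, and $\ve/\rho<1$. Suppose that $\|\xi\|_F<\ve/\rho$ and that $x$ minimizes $f-\la\xi,\cdot\ra$. If $f(x)>1+\ve$, choose $y\in[\bar x,x]$ with $f(y)=1+\ve$. Convexity gives $\ve=f(y)-f(\bar x)\le\la\xi,y-\bar x\ra<\ve$, which is impossible.

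Hence, for any density $\mu$ on $(\ve/\rho)F$, the map $a\mapsto x_\mu(f^*)$ is an $\ve$-center rule on $\{r=1\}$. It commutes with translations. By \eqref{avg} and Lemma \ref{hom}, $W_F(m,\ve)\le3\rho\,\tau(F,F)/\ve$. It remains to use Lemma \ref{dens}(iii). $\h$

\section{Optimal Stability for Generalized Sylvester Problems}

In this section, we show that no rule is much more stable than the one in Proposition \ref{upper}. We first treat minimization rules and then realize the hard objectives by two convex targets.

The first lemma is a variational argument of John's type; compare \cite{GM}. It identifies the directions along which a rule will be tested.

\begin{Lemma}\label{position} Let $(F,\O)$ be in optimal position and $\gamma:=\gamma(F,\O)$. There are $N\le n^2$ unit vectors $u_j\in F$ and weights $c_j>0$ with $\sum_jc_j=1$ such that $M:=\sum_jc_ju_ju_j^\top$ is invertible and
$$\E\|Mg\|_\O\le C\ln(2n)/\gamma.$$
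\end{Lemma}
{\it Proof} Define $M:=\gamma^{-1}\E[\nabla\sigma_\O(g)g^\top]$. Since $\nabla\sigma_\O(g)\in\O$ almost surely, the estimate follows from Theorem \ref{tools}(i). Gaussian integration by parts gives $\gamma M=\E[\sigma_\O(g)(gg^\top-I)]$, so $M$ is symmetric. Euler's identity gives $\tr M=1$.

For a unit vector $v$, the derivative of $\sigma_\O$ along any line parallel to $v$ is nondecreasing and nonconstant. Conditioning on the component of $g$ orthogonal to $v$, we obtain $\gamma\la v,Mv\ra=\E[\la v,\nabla\sigma_\O(g)\ra\la v,g\ra]>0$. Thus $M$ is invertible.

Suppose that $M$ is not in the convex hull of $\{uu^\top\mid u\in F,\ \|u\|=1\}$. All these matrices have trace one. By strict separation and subtraction of a multiple of $I$, there is a symmetric $Z$ with $\tr(ZM)>0$ and $\la u,Zu\ra<0$ for all unit vectors $u\in F$. We have
$$\|(I-tZ)^{-1}u\|^2=\|u\|^2+2t\la u,Zu\ra+O(t^2)$$
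uniformly on $F$. By compactness, $F\subset(I-tZ)\B$ for small $t>0$, so $T=I-tZ$ is admissible in the definition of $\gamma$. But
$$w(T\O)=\E\,\sigma_\O(g-tZg)=\gamma-t\gamma\tr(ZM)+o(t)<\gamma,$$
a contradiction. Carath\'eodory's theorem now gives the representation with $N\le n^2$. $\h$

\medskip
An accurate rule must follow a moving minimizer, which forces a certain vector field to have large divergence. The Lipschitz property limits that divergence. The integration by parts that compares the two is in the spirit of the van Trees inequality; see \cite{Tsy}.

\begin{Proposition}\label{gausslower} $S(F,\O)\ge c\,\gamma(F,\O)/\ln^{3/2}(2n)$.
\end{Proposition}
{\it Proof} Use the notation of Lemma \ref{position}, and let $x(\cdot)$ be a $V$-Lipschitz minimization rule. For $t\in\R^N$, define
$$f_t(x):=\frac1{2V}\sum_{j=1}^Nc_j\big|\la u_j,M^{-1}x\ra-t_j\big|,\qquad X(t):=x(f_t).$$
Then
\begin{equation}\label{lipX}
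\sigma_F\big(X(t)-X(t')\big)\le\frac12\sum_jc_j|t_j-t_j'|.
\end{equation}
For $y\in\R^n$, put $Uy:=(\la u_j,y\ra)_{j\le N}$ and $H(y):=My-X(Uy)$. Let $\mu$ be a density on $K:=M^{-1}\O$.

We first use stability. If $X$ is smooth, then \eqref{lipX} and $u_j\in F$ give
$$\operatorname{div}H(y)=\tr M-\sum_j\la u_j,(\partial_jX)(Uy)\ra\ge1-\frac12\sum_jc_j=\frac12.$$
Integrating against $\mu$ yields
\begin{equation}\label{div}
-\int\la\nabla\mu,H\ra\ge\frac12.
\end{equation}
In general, mollifications of $X$ on $\R^N$ satisfy \eqref{lipX} and converge uniformly to $X$, so \eqref{div} still holds.

We next use accuracy. If $y\in K$, then $f_{Uy}$ vanishes at $My\in\O$. Hence $f_{Uy}(X(Uy))\le1$, that is, $\sum_jc_j|\la u_j,M^{-1}H(y)\ra|\le2V$. For every $v\in\R^n$ it follows that
$$|\la v,H(y)\ra|=\Big|\sum_jc_j\la u_j,v\ra\la u_j,M^{-1}H(y)\ra\Big|\le2V\max_j|\la u_j,v\ra|.$$
Take $v=\nabla\mu(y)$, with $\mu$ from Lemma \ref{dens}(i). Since $\|g\|_K=\|Mg\|_\O$, inequality \eqref{div} gives
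$$\frac12\le20V\sqrt{\ln(2n^2)}\;\E\|Mg\|_\O\le\frac{CV\ln^{3/2}(2n)}{\gamma}.$$
This proves the proposition. $\h$

\medskip
Our second lower bound has no logarithmic loss. It relates volume to coordinate projections, a theme developed in \cite{RV}. For $J\subset\{1,\ldots,k\}$, let $P_J$ denote the coordinate projection onto $\R^J$.

\begin{Lemma}\label{volume} Let $Q\subset\R^k$ be compact and convex, and let $b>0$. Suppose that for every nonempty $J$ there is a map $X\colon P_JQ\to\R^J$ with
$$\|X(z)-z\|_1\le b,\qquad\|X(z)-X(z')\|_\infty\le\tfrac12\|z-z'\|_1.$$
Then $k!\,\vol_k(Q)\le(16b)^k$.
\end{Lemma}
{\it Proof} We use induction on $k$, with the convention $\vol_0=1$. Take the map $X$ for $J=\{1,\ldots,k\}$, and put
$$Q_j:=\{z\in Q\mid|z_j-X_j(z)|\le2b/k\}.$$
Each point of $Q$ belongs to at least $k/2$ of these sets. Along a line in the $j$th coordinate direction, $z_j-X_j(z)$ increases at rate at least $1/2$. So such a line meets $Q_j$ in a set of measure at most $8b/k$. The projection of $Q$ that deletes coordinate $j$ satisfies the hypothesis in dimension $k-1$. By Fubini's theorem,
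$$\frac k2\vol_k(Q)\le\sum_j\vol_k(Q_j)\le k\cdot\frac{8b}{k}\cdot\frac{(16b)^{k-1}}{(k-1)!},$$
which is the claim. $\h$

\begin{Proposition}\label{vollower} $S(F,\O)\ge\nu(F,\O)/32$.
\end{Proposition}
{\it Proof} Let $x(\cdot)$ be a $V$-Lipschitz minimization rule, let $U$ attain $\nu(F,\O)$, and put $Q:=U\O$. For $z\in P_JQ$, the function $f_z(x):=\|P_JUx-z\|_1/(2V)$ has minimum zero on $\O$. The map $X(z):=P_JUx(f_z)$ therefore satisfies the first condition of Lemma \ref{volume} with $b=2V$. It satisfies the second because $\|Uy\|_\infty\le\sigma_F(y)$ and $\|f_z-f_{z'}\|_\infty\le\|z-z'\|_1/(2V)$. Hence $\nu(F,\O)\le32V$. $\h$

\medskip
Two nearly parallel targets can encode any convex function on a hyperplane section of $\O$.

\begin{Lemma}\label{reduce} Let $m,n\ge2$, and let $Y$ be a hyperplane through the origin. Then
$$S(F,\O\cap Y)\le4\liminf_{\delta\downarrow0}\delta V_m(\delta).$$
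\end{Lemma}
{\it Proof} Write $Y=u_0^\perp$ with $u_0\in{\rm bd}\,F$, and choose $e$ with $\sigma_F(e)=\la u_0,e\ra=1$. For a continuous convex function $f$ on $\O':=\O\cap Y$, define
$$\O_1:=\big\{y+te\;\big|\;y\in\O',\ f(y)-\min f\le t/\delta\le\max f-\min f\big\},$$
and put $\O_i:=\O'$ for $i\ge2$. These compact convex sets share a point of $\O$, so the optimal value of \eqref{prob} is zero. The instances built from $f$ and $f'$ are at distance at most $2\delta\|f-f'\|_\infty$.

Fix a rule with error $\delta$ and Lipschitz constant at most $V_m(\delta)+1$, and let $x_\delta(f)$ be its output. This point is within $\delta$ of $Y$ and within $\delta$ of some $y+te\in\O_1$. Applying $\la u_0,\cdot\ra$ gives $0\le t\le2\delta$. Thus $f(y)\le\min f+2$ and $\sigma_F(x_\delta(f)-y)\le3\delta$.

Let $\ell$ be the lower limit in the statement, and take $\delta_i\downarrow0$ with $\delta_iV_m(\delta_i)\to\ell$. Since $\O$ is compact, $x_{\delta_i}(f)$ has a limit $x(f)$ along a fixed free ultrafilter. This limit lies in $\O'$, satisfies $f(x(f))\le\min f+2$, and is $2\ell$-Lipschitz in $f$. Then $f\mapsto x(2f)$ is a $4\ell$-Lipschitz minimization rule on $\O'$. $\h$

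\medskip
We can now prove the first main result.

\begin{Theorem}\label{main} Let $m,n\ge2$. For all bodies $F$ and $\O$ in $\R^n$,
$$c\max\Big\{\frac{\gamma(F,\O)}{\ln^{3/2}n},\ \nu(F,\O)\Big\}\le\liminf_{\delta\downarrow0}\delta V_m(\delta)\le\sup_{\delta>0}\delta V_m(\delta)\le S(F,\O)\le18\,\gamma(F,\O).$$
\end{Theorem}
{\it Proof} The upper bounds are in Proposition \ref{upper}. By Lemma \ref{reduce} and Propositions \ref{gausslower} and \ref{vollower}, it suffices to find a central hyperplane section $\O'$ with $\gamma(F,\O')\ge\gamma(F,\O)/5$, and another with $\nu(F,\O')\ge\nu(F,\O)/2$.

For the first, let $x_0$ maximize $\sigma_F$ on $\O$, put $d:=\sigma_F(x_0)$, and choose $Y=u_0^\perp$ containing $x_0$. Let $x_1$ maximize $\la u_0,\cdot\ra$ on $\O$. Write each $x\in\R^n$ as $y+sx_1$ with $y\in Y$. If $x\in\O$, then $|s|\le1$ and $y\in2\O'$. Let $T$ attain $\gamma(F,\O')$, and put $\widetilde Tx:=\sqrt2\,(Ty,sd)$. Then $\sigma_F(x)\le\|Ty\|+|s|d\le\|\widetilde Tx\|$. Moreover, $w(T\O')\ge\E|\la g,Tx_0\ra|\ge\sqrt{2/\pi}\,d$. Hence
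$$\gamma(F,\O)\le w(\widetilde T\O)\le\sqrt2\big(2w(T\O')+\sqrt{2/\pi}\,d\big)\le3\sqrt2\,\gamma(F,\O').$$

For the second, let $u_1,\ldots,u_k$ and the associated map $U$ attain $\nu:=\nu(F,\O)$. If $k=1$, choose $Y$ through a maximizer of $\la u_1,\cdot\ra$ on $\O$; then $\nu(F,\O')\ge\nu$. If $k\ge2$, choose $Y=u_k^\perp$. The last coordinate of $U\O$ ranges over an interval of length at most $\nu$. By Brunn's theorem, the central section $U\O'$ is the largest of the sections parallel to it. Therefore
$$(k-1)!\,\vol_{k-1}(U\O')\ge\frac{(k-1)!\,\vol_k(U\O)}{\nu}=\frac{\nu^{k-1}}{k}\ge\Big(\frac\nu2\Big)^{k-1}.$$
The proof is complete. $\h$

\medskip
In the rest of this section, $m,n\ge2$, and $\Gamma$ stands for any of the three middle quantities in Theorem \ref{main}.

\begin{Corollary}\label{balance} For all bodies $F$ and $\O$,
$$\frac{c\,\vb(F,\O^\circ)}{\ln n}\le\Gamma\le C\,(\ln n)^{5/2}\vb(F,\O^\circ).$$
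\end{Corollary}
{\it Proof} Theorem \ref{tools}(ii) gives $\vol_k((U\O)^\circ)^{-1/k}\le C\nu(F,\O)$. Combine this with Theorem \ref{tools}(iii) and Theorem \ref{main}. $\h$

\medskip
Volume bounds and discrepancy play a similar role in the theory of differential privacy for linear queries \cite{HT,NTZ}.

\begin{Corollary}\label{balls} Let $\O=F^\circ$ be the unit ball of the norm.\\[1ex]
{\rm\bf (i)} For every norm, $c\sqrt n\le\Gamma\le2(n+1)$.\\[1ex]
{\rm\bf (ii)} For the $\ell_q$ norm, $1\le q\le\infty$, the ratio $\Gamma/n^{\max\{1/2,\,1-1/q\}}$ lies between $c$ and $2\pi$.\\[1ex]
{\rm\bf (iii)} Let $L$ be the infimum of the Lipschitz constants of maps that select a point from each nonempty compact convex subset of $(\R^n,\sigma_F)$. Then {\rm(i)}, {\rm(ii)} and Corollary \ref{balance} hold with $L$ in place of $\Gamma$.
\end{Corollary}
{\it Proof} The upper bounds in {\bf (i)} and {\bf (ii)} follow from Proposition \ref{upper} and Lemma \ref{dens}(iii).

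For the lower bound in {\bf (i)}, John's theorem lets us assume that $\B\subset F^\circ$ and $\sum_jc_ju_ju_j^\top=I$, with unit vectors $u_j\in F$, weights $c_j>0$, and $\sum_jc_j=n$. By the Cauchy--Binet formula, some $n$ of these vectors have squared determinant at least $n!/n^n\ge e^{-n}$. Since $\vol_n(\B)\ge(2/\sqrt n)^n$, we get $\nu(F,F^\circ)\ge2e^{-3/2}\sqrt n$. This also proves {\bf (ii)} for $q\le2$. For $q\ge2$, take $U=I$. The inclusion $n^{-1/q}[-1,1]^n\subset F^\circ$ gives $\nu(F,F^\circ)\ge(2/e)n^{1-1/q}$.

For {\bf (iii)}, all our upper bounds pass through $\tau(F,F)$, so it suffices to show that $S(F,F^\circ)/4\le L\le\tau(F,F)$. The right inequality is \eqref{avg} for the selection $Q\mapsto x_\mu(\sigma_Q)$, with $\mu$ a density on $F$. For the left one, apply a selection to $Q_f:=\{x\in F^\circ\mid f(x)\le\min f+1\}$. If $\|f-f'\|_\infty\le\eta$ and $x\in Q_f$, then $f'(x)\le\min f'+1+2\eta$. Moving $x$ the fraction $2\eta/(1+2\eta)$ of the way to a minimizer of $f'$ gives a point of $Q_{f'}$. Thus $f\mapsto Q_f$ is $4$-Lipschitz, as in \cite{AW}. $\h$

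\begin{Example}\label{ex}{\rm Let the norm be Euclidean. If $\O=[-1,1]^n$, then $\Gamma$ has order $n$, by Lemma \ref{dens}(ii) with $s=1/n$ and the bound $\nu\ge2n/e$. If $\O=\B$, it has order $\sqrt n$. If $\O$ is the unit ball of $\ell_1$, then $\Gamma\le2\pi$ in every dimension, by Lemma \ref{dens}(ii) with $s=1$. In this last case, Gaussian comparison gives $\gamma(\B,\O)=\E\|g\|_\infty$, which has order $\sqrt{\ln n}$. So the exponent $3/2$ in Theorem \ref{main} cannot be lowered below $1/2$.}
\end{Example}

\section{Optimal Stability for the Smallest Enclosing Ball Problem}

In this section, we show that the center rules of Section 3 have optimal order. The hard instances are indexed by the vertices of a cube, and we average over its edges as in Assouad's lemma; see \cite{Tsy}.

\begin{Lemma}\label{cube} Let $y\colon\{-1,1\}^k\to\R^k$ satisfy $\la y(z),z\ra\ge\theta k$ for all $z$. Then there are an index $j$ and vertices $z,z'$ differing only in coordinate $j$ such that $y_j(z)-y_j(z')\ge2\theta$.
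\end{Lemma}
{\it Proof} For some $j$, the average of $z_jy_j(z)$ over the cube is at least $\theta$. Group the vertices into pairs that differ only in coordinate $j$, and take the pair with the largest sum. $\h$

\begin{Theorem}\label{points} For the Euclidean norm and all $n\ge2$, $m\ge4$ and $0<\ve\le1$,
$$c\le\frac{W_\B(m,\ve)}{1+(1-\ve)\sqrt{\min\{n,\ln m\}/\ve}}\le C.$$
\end{Theorem}
{\it Proof} For $\ve\le1/2$, the upper bound follows from Theorem \ref{lse} and Proposition \ref{dimupper}. For $\ve>1/2$, take a $\frac12$-center rule $x$ and put $\theta:=2(1-\ve)$. Since $\D_\B(a_1;a)\le2r(a)$, the map $\theta x(a)+(1-\theta)a_1$ has approximation factor $2-\theta/2=1+\ve$. Hence $W_\B(m,\ve)\le1+2(1-\ve)W_\B(m,1/2)$.

For the lower bound, let $x$ be a $V$-Lipschitz $\ve$-center rule. Instances with all points equal show that $V\ge1$. Put $k:=\min\{n,\lfloor\log_2m\rfloor\}-1$, so that $k\ge c\min\{n,\ln m\}$. We use two families of instances indexed by $z\in\{-1,1\}^k$, padded with zero coordinates and repeated points. In both, $y(z)$ denotes the first $k$ coordinates of the output.

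\smallskip
{\it First family.} Take the points $2\la z,s\ra s/k$ for $s\in\{-1,1\}^k$. Each is at distance $\sqrt k$ from $z$, and the one with $s=z$ is $2z$. Thus $\|y(z)-2z\|\le(1+\ve)\sqrt k$, which gives $\la y(z),z\ra\ge(1-\ve)k$. Changing one sign of $z$ moves every point by $4/\sqrt k$. By Lemma \ref{cube},
$$V\ge(1-\ve)\sqrt k/2.$$
This proves the lower bound for $\ve\ge1/64$.

\smallskip
{\it Second family.} For later use we work in $\ell_q$, $2\le q<\infty$. Put $\Delta:=(1+\ve)^q-1$ and $\alpha:=2(\Delta/k)^{1/q}$, and assume that $4^q\Delta\le1-2^{-q}$. Take the $2^{k+1}$ points
\begin{equation}\label{family}
\big(\alpha s,\ \pm h(s,z)\big),\qquad s\in\{-1,1\}^k,
\end{equation}
where $h(s,z):=(1-\alpha^q\|s-z\|_q^q)^{1/q}\ge1/2$. They lie on the unit sphere centered at $(\alpha z,0)$ and include $(\alpha z,\pm1)$. The output is within $1+\ve$ of both of these points, so $\|y(z)-\alpha z\|_q^q\le\Delta$. By H\"older's inequality, $\la y(z),z\ra\ge\alpha k/2$.

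Changing one sign of $z$ changes each $h^q$ by $(2\alpha)^q$. Since $h\ge1/2$, it moves each point by at most $2^{q-1}(2\alpha)^q/q$. By Lemma \ref{cube}, some such change moves the output by at least $\alpha$. Therefore
\begin{equation}\label{qlower}
V\ge q\,2^{1-2q}\alpha^{1-q}=q\,2^{2-3q}(k/\Delta)^{1-1/q}.
\end{equation}
For $q=2$ and $\ve\le1/64$, we have $\Delta\le3\ve\le3/64$. The assumption on $\Delta$ then holds, and \eqref{qlower} gives $V\ge\frac1{14}\sqrt{k/\ve}$. $\h$

\begin{Theorem}\label{othernorms} Let $n\ge2$ and $m\ge2^n$.\\[1ex]
{\rm\bf (i)} For $2\le q<\infty$ there are $c_q,\ve_q>0$, depending only on $q$, such that the $\ell_q$ norm satisfies
$$c_q(n/\ve)^{1-1/q}\le W_F(m,\ve)\le15\pi(n/\ve)^{1-1/q}\quad\mbox{for }0<\ve\le\ve_q.$$
{\rm\bf (ii)} For $0<\ve\le1/4$, the worst norm on $\R^n$ satisfies
$$\frac{n-1}{8\ve}\le\sup_FW_F(m,\ve)\le\frac{9(n+1)}{\ve}.$$
\end{Theorem}
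{\it Proof} The upper bounds are in Proposition \ref{dimupper}. Put $k:=n-1$. The lower bound in {\bf (i)} is \eqref{qlower}. For {\bf (ii)}, consider the norm
$$\sigma_F(y,t):=\max\big\{\|y\|_\infty,\ |t|+(4\ve/k)\|y\|_1\big\}$$
on $\R^k\times\R$. Take the points \eqref{family} with $\alpha:=1/2$ and $h(s,z):=1-(2\ve/k)\|s-z\|_1\ge0$. They lie in the unit ball centered at $(z/2,0)$. The two points $(z/2,\pm1)$ force $\|y(z)-z/2\|_1\le k/4$, so $\la y(z),z\ra\ge k/4$. Changing one sign of $z$ moves each point by $4\ve/k$. Lemma \ref{cube} gives $V\ge k/(8\ve)$. $\h$

\begin{Remark}{\rm {\bf (i)} By Theorem \ref{points}, the approximation factor $2$ is an exact threshold. It is achieved with Lipschitz constant $1$ by following one client. No smaller factor can be achieved with a constant independent of both $m$ and $n$.\\[1ex]
{\bf (ii)} The factor $\sqrt{\min\{n,\ln m\}}$ disappears if the facility may remember its position, as in \cite{BBKS}. Indeed, let $x$ be a Euclidean $\ve$-center for $a$, and let $b$ be at distance $\eta$ from $a$. Then $\D_\B(x;b)\le(1+\ve)r(b)+3\eta$. Move $x$ toward the exact center of $b$. By convexity and the scaled form of \eqref{level}, the objective falls at rate at least $\sqrt\ve/5$ until an $\ve$-center is reached. Thus the speed $15/\sqrt\ve$ suffices in every dimension.}
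\end{Remark}

\section{Concluding Remarks}

We have characterized, up to logarithmic factors, the best Lipschitz constant of approximate solutions to the generalized Sylvester problem and to general convex minimization, for every norm and every symmetric constraint body. For the classical problem we have found the exact order in the dimension, the number of points, and the accuracy.

Several questions remain open. The best exponent of $\ln n$ in Theorem \ref{main} lies between $1/2$ and $3/2$, and we have not determined it. Our lower bound for $V_m(\delta)$ is asymptotic as $\delta\downarrow0$, whereas the bounds for minimization rules hold for every error. Finally, for point targets in $\ell_q$ with $q\ne2,\infty$, we do not know the optimal dependence on $m$ when $m$ is much smaller than $2^n$.

\end{document}
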